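# Coded Computation of Multiple Functions below the Degree Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**—A master node holds $n$ symbols of a large finite field. It wants the values of several polynomials of degree at most $D$ in one round, while keeping the data perfectly secret from any $T$ worker nodes. Lagrange Coded Computing and its extension to multiple functions need more than $DT$ workers. We show that nonlinear encoding removes this barrier. Fix the numbers of functions, stragglers and adversaries. With upload quadratic in $n$, $O(\sqrt D)$ workers suffice for $T=1$, and $O(TD^{2/3})$ suffice in general. For every $\varepsilon>0$, $O(TD^\varepsilon)$ workers suffice with upload polynomial in $n$, $D$ and $T$, where the exponent depends only on $\varepsilon$. Each worker returns one symbol, although its computation grows with the number of monomials and rapidly with $D$.

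We also prove converses for large $n$. They cover algebraic schemes in characteristic zero, linear or not, whose encoder and decoder do not depend on the coefficients of the polynomials. With subquadratic upload and one-symbol responses, the known threshold $DT+\ell$ for $\ell$ distinct functions is optimal. With communication of any fixed polynomial order in $n$, $\Omega(T\log D)$ workers are necessary.

**Index Terms**—distributed computing, recovery threshold, privacy, nonlinear encoding

## I. Introduction

Coded computation lets a Master Node outsource a task to Worker Nodes that may be slow, dishonest or curious. Its main cost is the *recovery threshold*, the number of correct responses needed to decode. Lagrange Coded Computing (LCC) [2] evaluates a polynomial of degree $D$ on $\ell$ inputs, securely against $T$ colluding workers, with threshold $D(\ell+T-1)+1$. Kim, Kruglik and Kiah [1] extended LCC to several different polynomials. For $\ell$ distinct polynomials of largest degree $D$, their Scheme 4 downloads one symbol per worker and has threshold
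$$K=DT+\ell. \tag{1}$$

The term $DT$ ties the size of the system to the degree of the computation. It is known to be necessary for linear encodings [2], and for additive reconstruction when the inputs are shared independently of one another [3]. Fosli, Ishai, Kolobov and Wootters [4] determined the corresponding download rate of linear schemes. However, a Master Node holds the entire dataset and can encode it jointly and nonlinearly. These converses do not cover that possibility.

There are three established ways to use fewer workers.

- *Lifting.* The Master Node treats all monomials of degree at most $c$ as new variables, an idea of Beaver, Feigenbaum, Kilian and Rogaway [5]. With upload $O(n^c)$, the degree drops to $\lceil D/c\rceil$. For a fixed upload exponent, the threshold is still linear in $D$.
- *Derivatives.* Woodruff and Yekhanin [6] ask each worker for a gradient as well as a value. This halves the threshold, with responses of length $n+1$.
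- *Private information retrieval (PIR).* The dataset is treated as an index into the table of all function values. Matching-vector protocols [7]–[9] then use a constant number of servers. Recently, Ball, Podolskii and Prior [10] obtained two-server communication $\nu^{O(\log\nu)}$ for a $\nu$-bit index. These bounds are superpolynomial in the length of the dataset.

In this paper, we ask how the number of workers must grow with $D$ when the communication is bounded by a fixed power of $n$. We construct schemes in which this growth is polynomially slower than linear. We know of no published scheme that achieves this for arbitrary inputs. We then show that, among algebraic schemes with one-symbol responses, quadratic upload is exactly the order at which (1) stops being optimal.

The protocol in [10] also lowers a degree in stages by sending masked products. There, each stage multiplies the communication by a polynomial factor. In our degree reduction, the costs of the stages add, and each stage doubles the number of workers.

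Section II states the problem and the results. Section III gives the schemes, Section IV proves the converses, and Section V compares some parameter values.

## II. Preliminaries

We write $[n]=\{1,\ldots,n\}$. For a family of ring elements $(y_t)$ and a set $J$ of indices, let $y^J=\prod_{t\in J}y_t$. A Reed–Solomon code of length $d$ and dimension $K$ is denoted by $\mathrm{RS}(d,K)$. Outside Section IV, $\mathbb F$ is a finite field of any characteristic.

### A. Problem Formulation

The Master Node holds $X\in\mathbb F^n$ and wants $\psi_1(X),\ldots,\psi_\ell(X)$. Here $\psi_j$ is a polynomial of degree at most $D_j$, known to the workers, and $D=D_1\ge\cdots\ge D_\ell\ge1$. This includes the setting of [1], since a polynomial may read only part of $X$ and vector-valued polynomials can be handled coordinatewise.

Using private randomness $Z$, the Master Node sends a *share* $Y_i$ to each worker $i\in[d]$. Each worker sends one response. The workers do not communicate, and the encoder and decoder do not depend on the coefficients of the $\psi_j$. For $T\ge1$, we require the following.

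- *$T$-Security.* For every set $\mathcal T$ of at most $T$ workers, the distribution of $Y_{\mathcal T}=(Y_i)_{i\in\mathcal T}$ is the same for all $X$.
- *Correctness.* All $\ell$ values are recovered without error when up to $S$ workers do not respond and up to $A$ respond arbitrarily.

We measure a scheme by the number of workers $d$, the *upload* $u$ (symbols per share), and the *response length* $r$ (symbols per response). Throughout, we put
$$h=\ell+S+2A.$$
Thus Scheme 4 of [1] has $d=DT+h$, $u\le\ell n$ and $r=1$.

### B. Our Contributions

In Section III, we give two schemes with $r=1$ over every sufficiently large finite field.

- *Scheme Q* has $u\le\binom dT^2n^2$. For $h\le D$, it needs at most $3\sqrt{hD}$ workers when $T=1$, and at most $3Th^{1/3}D^{2/3}$ in general (Theorem 1).
- *Scheme P* has $d=O_\varepsilon(hTD^\varepsilon)$ and upload polynomial in $n,D,T$, for every fixed $\varepsilon>0$ (Theorem 2).

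In Section IV, we study algebraic schemes in characteristic zero. These include all schemes given by fixed polynomial formulas that work over infinitely many prime fields. For fixed $D,T$ and growing $n$, we prove the following.

- If $u=o(n^2)$ and $r=o(n)$, then $K>DT$ and $r\ge\sum_j1/(K-D_jT)$. If moreover $r=1$, then $K\ge DT+\ell$ (Theorem 3).
- If $u,r\le n^c$ for a fixed integer $c\ge1$, then $\lceil K/T\rceil>\log_{c+1}(D/2)$ (Theorem 4).

## III. Coded Computation Schemes

Both schemes write each monomial as a sum of terms that individual workers can compute. We first explain why this suffices and record an identity used in both constructions.

### A. Two Common Tools

An encoding is an *$h$-fold splitting* if every monomial $\mu$ of degree at most $D$ satisfies an identity
$$\mu(X)=\sum_{H\subseteq[d],\,|H|=h}\tau_{\mu,H},$$
where every worker $i\in H$ can compute $\tau_{\mu,H}$ as a polynomial in $Y_i$. The following conversion is the one used in [4], which builds on [11].

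**Proposition 1.** *Suppose that $|\mathbb F|\ge d+\ell$. A $T$-secure $h$-fold splitting gives a $T$-secure, correct scheme with $r=1$.*

*Proof.* By linearity, $\psi_j(X)=\sum_H\tau_{j,H}$, where $\tau_{j,H}$ is known to all workers in $H$. Choose distinct points $\alpha_1,\ldots,\alpha_d,\beta_1,\ldots,\beta_\ell$. Let $g_{j,H}$ be the polynomial of degree less than $d-h+\ell$ that equals $1$ at $\beta_j$, vanishes at the other $\beta$'s, and vanishes at $\alpha_i$ for $i\notin H$. Put
$$g(z)=\sum_{j,H}\tau_{j,H}\,g_{j,H}(z).$$
Worker $i$ can compute $g(\alpha_i)$ and returns it. The responses form a codeword of $\mathrm{RS}(d,d-S-2A)$, so $S$ erasures and $A$ errors can be corrected. Finally, $g(\beta_j)=\psi_j(X)$. ∎

**Proposition 2.** *Let $w_t=y_t+z_t$, $t\in I$, be elements of a commutative ring. Let $\mathcal J$ be a family of subsets of the finite set $I$ that is closed under taking supersets. Then $\sum_{J\in\mathcal J}y^Jz^{I\setminus J}$ is an integer combination of the products $y^Jw^{I\setminus J}$ with $J\in\mathcal J$. The coefficients depend only on $\mathcal J$.*

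*Proof.* Substitute $z_t=w_t-y_t$ and expand. Each resulting product is $\pm y^{J'}w^{I\setminus J'}$, where $J'$ contains a member of $\mathcal J$. ∎

### B. Scheme Q (Quadratic Upload)

The encoding combines replicated sharing [12] with shares of precomputed products, in the spirit of Beaver [13]. Call each $T$-subset of $[d]$ a *label*. The Master Node chooses vectors $X_{\mathcal T}\in\mathbb F^n$, one per label, uniformly subject to
$$\sum_{\mathcal T}X_{\mathcal T}=X. \tag{2}$$
Independently for each unordered pair of distinct labels, it then chooses two $n\times n$ matrices uniformly subject to
$$R_{\mathcal T,\mathcal U}+R_{\mathcal U,\mathcal T}^{\top}=X_{\mathcal T}X_{\mathcal U}^{\top}. \tag{3}$$

The entries of $X_{\mathcal T}$ are called *linear factors*, and those of $R_{\mathcal T,\mathcal U}$ are called *quadratic factors*. Both carry the label $\mathcal T$. A factor is *hidden* from the workers in its label and is sent to all other workers. A *term* is a product of factors, so a worker can compute a term if none of its factors is hidden from that worker.

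By (3), a product of two linear factors with different labels is a sum of two quadratic factors, one with each label.

**Example 1.** Let $T=h=1$, $d=3$ and $D=5$. Expand a monomial by (2). A term that misses a label is known to a worker. If two labels occur once each, applying (3) to these two factors gives two terms that each miss a label.

Up to symmetry, the remaining case is $f_1f_2f_2'f_3f_3'$, where subscripts denote labels. Write $f_2'f_3'=\rho_2+\rho_3$, $f_1f_3=\sigma_1+\sigma_3$ and $f_1f_2=\pi_1+\pi_2$. Then
$$f_1f_2f_2'f_3f_3'=f_2\rho_2\sigma_1+f_2\rho_2\sigma_3+f_3\rho_3\pi_1+f_3\rho_3\pi_2.$$
These four terms are known to workers $3,1,2,1$, respectively. So three workers suffice, whereas LCC needs six and quadratic lifting needs four.

For general $D$, we hold a tournament among the workers. Given $U\subseteq[d]$, call a term *$U$-separated* if each of its factors is hidden from at most one worker of $U$. A worker has *load at most $b$* in a term if at most $b$ factors are hidden from it and all of them are linear. Factors are counted with multiplicity.

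**Proposition 3.** *Suppose that distinct workers $i,j\in U$ have load at most $2b+1$ in a $U$-separated term $\tau$. Then $\tau$ is an integer combination of $U$-separated terms, in each of which $i$ or $j$ has load at most $b$. The factors hidden from the other workers of $U$ are unchanged.*

*Proof.* Let $k_i$ and $k_j$ count the factors hidden from $i$ and from $j$. We may assume that both exceed $b$. Put $k=\min(k_i,k_j)$ and $I=[k]$. Form disjoint pairs $(f_t,f_t')$, $t\in I$, with $f_t$ hidden from $i$ and $f_t'$ hidden from $j$. Their labels differ because $\tau$ is $U$-separated. By (3),
$$w_t:=f_tf_t'=y_t+z_t,$$
where $y_t$ has the label of $f_t'$ and $z_t$ has the label of $f_t$. Expand $w^I=\sum_Jy^Jz^{I\setminus J}$.

By Proposition 2, the part with $|J|\ge k_i-b$ is a combination of products $y^Jw^{I\setminus J}$ with $|J|\ge k_i-b$. Write each remaining $w_t$ as $f_tf_t'$ and restore the unpaired factors of $\tau$. Since no $y_t$ is hidden from $i$, worker $i$ has load at most $k_i-|J|\le b$.

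In the other part,
$$|I\setminus J|\ge k-(k_i-b)+1\ge k_j-b,$$
because $k_i+k_j-k\le2b+1$. Proposition 2, with $y$ and $z$ exchanged, gives terms in which $j$ has load at most $b$.

Every new factor has the label of some $f_t$ or $f_t'$. Hence all terms are $U$-separated, and the other workers of $U$ are unaffected. ∎

**Theorem 1 (Scheme Q).** *Let $m\ge1$ be a power of two, and suppose that*
$$d\ \ge\ \left\lfloor\frac{DT}{m}\right\rfloor+hm+(hm-1)(m-1)(T-1) \tag{4}$$
*and $|\mathbb F|\ge d+\ell$. Then Scheme Q is $T$-secure and correct, with the following costs.*

- *Upload: $u\le\binom dT^2n^2$.*
- *Response length: $r=1$.*
- *Workers: if $h\le D$, a suitable $m$ makes the right side of (4) at most $3Th^{1/3}D^{2/3}$. If also $T=1$, a suitable $m$ makes it at most $3\sqrt{hD}$.*

*Proof.*

*Security.* A coalition $\mathcal T$ of size $T$ receives no factor with label $\mathcal T$. The vectors $X_{\mathcal U}$, $\mathcal U\ne\mathcal T$, are jointly uniform. For two labels other than $\mathcal T$, the matrices in (3) are generated from these vectors and fresh randomness. From a pair that involves $\mathcal T$, the coalition sees only $R_{\mathcal U,\mathcal T}$, which is uniform and independent of the rest of its view. So the distribution of the view does not depend on $X$.

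*Correctness.* Expand a monomial by (2), and fix one resulting term. It has at most $D$ factors, all linear, each hidden from $T$ workers. Hence at most $\lfloor DT/m\rfloor$ workers have $m$ or more hidden factors. Call the other workers *light*.

A light worker has a hidden factor in common with at most $\Delta=(m-1)(T-1)$ other workers. By (4), there are at least $(hm-1)(\Delta+1)+1$ light workers. We can therefore greedily choose a set $U$ of $hm$ light workers such that the term is $U$-separated.

Divide $U$ into $h$ groups of size $m$. Each group starts with $m$ workers of load at most $m-1$. If $m>1$, pair these workers and apply Proposition 3 to the pairs one after another. In every resulting term, the group has $m/2$ workers of load at most $m/2-1$. These workers may depend on the term, and we continue separately in each term.

After $\log_2m$ rounds, the group has a worker of load zero. Processing one group does not affect the others. So every final term is known to $h$ workers, and Proposition 1 applies.

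*Costs.* Each label is carried by at most $\binom dTn^2$ factors, which gives the bound on $u$. The right side of (4) is at most $DT/m+hm^2T$. Take $m$ to be the largest power of two not exceeding $(D/h)^{1/3}$. For $T=1$, the right side is at most $D/m+hm$, and we take the largest power of two not exceeding $\sqrt{D/h}$. ∎

For $m=1$, no quadratic factors are needed, and (4) is the condition $d\ge DT+h$ of [1].

### C. Scheme P (Polynomial Upload)

The main step is a degree reduction between two parties. Suppose that they hold additive shares of all monomials of degree at most $c$. We show that they can split a monomial of any degree into two polynomials of much smaller degree in the data. The reduction factor is as large as we wish, provided that $c$ is a large enough constant.

**Proposition 4.** *Let $k\ge3$ be an integer and $c=\lfloor ke^{2k+1}\rfloor$. Take indeterminates $x_1,\ldots,x_D$ and $a_B$, for $B\subseteq[D]$ with $1\le|B|\le c$. Put $b_B=x^B-a_B$. Then*
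$$x_1\cdots x_D=P_0(x,a)+P_1(x,b),$$
*where $P_0$ and $P_1$ have integer coefficients, total degree at most $D$, and degree at most $3D/k$ in $x$.*

*Proof.* If $D\le c$, take $P_0=a_{[D]}$ and $P_1=b_{[D]}$. So assume that $D>c\ge k^2$.

Give each $x_i$ weight $1$, and give $a_B$ and $b_B$ weight $|B|$. Let $\mathcal P_0$ be the integer span of the monomials in $(x,a)$ that have weight $D$ and degree at most $3D/k$ in $x$. Define $\mathcal P_1$ in the same way using $(x,b)$. It suffices to show that $x^{[D]}\in\mathcal P_0+\mathcal P_1$.

Put $N=k(2k+1)$. For $0\le s\le N$, a *stage-$s$ product* is an expression
$$\mu=x^R\prod_{t\in I_0}b_{B_t},$$
where $R$ and the blocks $B_t$ partition $[D]$, and
$$k\le|B_t|\le k(1+1/k)^s,\qquad |R|\le(1-s/N)D. \tag{5}$$
All blocks have size at most $c$, since $(1+1/k)^N\le e^{2k+1}$. The monomial $x^{[D]}$ is a stage-$0$ product, and every stage-$N$ product lies in $\mathcal P_1$. It remains to show that, modulo $\mathcal P_0+\mathcal P_1$, a stage-$s$ product with $s<N$ is an integer combination of stage-$(s+1)$ products.

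*Enlarging the blocks.* If $|R|\le D/k$, then $\mu\in\mathcal P_1$. Otherwise, choose disjoint sets $E_t\subseteq R$, $t\in I_0$, with $|E_t|=\lfloor|B_t|/k\rfloor$. This is possible because their total size is at most $D/k$. Divide the rest of $R$ into sets $E_t$, $t\in I_1$, of size $k$, and a remainder $R_0$ of size less than $k$.

For $t\in I_1$, put $B_t=\emptyset$, with the conventions $a_\emptyset=0$ and $b_\emptyset=1$. For $t\in I=I_0\cup I_1$, let $C_t=B_t\cup E_t$ and
$$w_t=b_{B_t}x^{E_t},\qquad y_t=b_{C_t},\qquad z_t=w_t-y_t=a_{C_t}-a_{B_t}x^{E_t}.$$
Then
$$\mu=x^{R_0}\sum_{J\subseteq I}y^Jz^{I\setminus J}. \tag{6}$$
Call $J$ *large* if $\sum_{t\in J}|C_t|>D/k$, and *small* otherwise.

*Small sets.* Write a summand of (6) with small $J$ in the variables $(x,a)$. The factor $y^J$ has $x$-degree at most $D/k$. The $x$-degree of $z_t$ is $|E_t|$ for $t\in I_0$ and zero for $t\in I_1$, so $z^{I\setminus J}$ also has $x$-degree at most $D/k$. Finally, $|R_0|<k\le D/k$. Hence the summand lies in $\mathcal P_0$.

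*Large sets.* By Proposition 2, the remaining part of (6) is an integer combination of products $x^{R_0}y^Jw^{I\setminus J}$ with $J$ large. Such a product has blocks $C_t$ for $t\in J$ and $B_t$ for $t\in I_0\setminus J$. Their sizes satisfy (5) at stage $s+1$.

The variables outside these blocks are indexed by $R\setminus\bigcup_{t\in J}E_t$. For $t\in I_0$, the inequality $|B_t|\ge k$ gives $|B_t|\le2k|E_t|$. Thus $|E_t|\ge|C_t|/(2k+1)$ for all $t\in I$, and
$$\sum_{t\in J}|E_t|>\frac{D}{k(2k+1)}=\frac DN.$$
So this is a stage-$(s+1)$ product. ∎

We now iterate this step. Call an encoding for $M$ workers *additive* if every polynomial $\psi$ of degree at most $D$ satisfies $\psi(X)=\sum_{i=1}^MP_i(Y_i)$ for some polynomials $P_i$ of degree at most $D$.

**Proposition 5.** *For every $0<\eta\le1$ there is a constant $c$ with the following property. For all $n$, $D$ and $\mathbb F$, there is a $1$-secure additive encoding for at most $2D^\eta$ workers with $u\le(1+\log_2D)(n+1)^c$.*

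*Proof.* Let $q=\lceil1/\eta\rceil$ and $k=3\cdot2^q$, and take $c$ from Proposition 4. Put $\lambda=\lfloor(\log_2D)/q\rfloor+1$, so that $2^\lambda\le2D^\eta$.

Let $V(X)$ be the vector of all monomials of degree between $1$ and $c$. For each $l\in[\lambda]$, independently choose a uniform $V_{l,0}$ and put $V_{l,1}=V(X)-V_{l,0}$. Worker $\sigma\in\{0,1\}^\lambda$ receives $(V_{1,\sigma_1},\ldots,V_{\lambda,\sigma_\lambda})$. This share is uniform and has the stated length.

We claim that, for $0\le l\le\lambda$,
$$\psi(X)=\sum_{\sigma\in\{0,1\}^l}\psi_\sigma(X,V_{1,\sigma_1},\ldots,V_{l,\sigma_l}),$$
where each $\psi_\sigma$ has total degree at most $D$ and degree at most $D/2^{ql}$ in $X$. This is clear for $l=0$.

For the next level, consider a monomial of $\psi_\sigma$. If it does not involve $X$, assign it to $\psi_{\sigma0}$. Otherwise, apply Proposition 4 to its part $X_{i_1}\cdots X_{i_{D'}}$, where indices may repeat. Substitute for $a_B$ and $b_B$ the entries of $V_{l+1,0}$ and $V_{l+1,1}$ that correspond to $\prod_{t\in B}X_{i_t}$. Assign the two resulting polynomials to $\psi_{\sigma0}$ and $\psi_{\sigma1}$. This proves the claim.

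At $l=\lambda$, the degree in $X$ is less than one, so each $\psi_\sigma$ depends only on the share of worker $\sigma$. ∎

To withstand collusion, we first compose the encoding with itself, as is done for PIR in [14].

**Proposition 6.** *Fix $0<\eta\le1$ and an integer $s\ge1$. For all $n$, $D$ and $\mathbb F$, there is a $(2^s-1)$-secure additive encoding for at most $(2D^\eta)^s$ workers, with upload polynomial in $n$ and $\log D$.*

*Proof.* Start with a $t$-secure additive encoding. Encode each share $Y_i$ independently for a new group of workers, using Proposition 5. Since $P_i$ has degree at most $D$, the new encoding is additive.

A coalition of size at most $2t+1$ has two or more members in at most $t$ groups. Conditioned on all the $Y_i$, its views in different groups are independent. In a group where it has at most one member, its view has a fixed distribution. Thus its whole view can be sampled from at most $t$ of the $Y_i$, and the new encoding is $(2t+1)$-secure.

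Induction on $s$ finishes the proof. Each step replaces $u$ by at most $(1+\log_2D)(u+1)^c$. ∎

The upload exponent in Proposition 6 grows with $s$. Scheme P therefore keeps $s$ constant and lets committees of workers simulate the servers of Shamir's scheme [15]. The use of committees goes back to Bracha [16], and we choose them by the polynomial design of [17].

**Theorem 2 (Scheme P).** *For every $0<\varepsilon\le1$ there is a constant $C$ such that the following holds for all $n,D,T,\ell,S,A$. Over every finite field with at least $Ch(DT)^C$ elements, there is a $T$-secure, correct scheme with these costs.*

- *Upload: $u\le C(nDT)^C$.*
- *Response length: $r=1$.*
- *Workers: $d\le ChTD^\varepsilon$.*

*Proof.* Let $s$ be the least integer with $\kappa:=2^s\ge2/\varepsilon$, and put $\eta=\varepsilon/(2s)$. Proposition 6 gives a $(\kappa-1)$-secure additive encoding for $M\le\kappa D^{\varepsilon/2}$ workers. By Bertrand's postulate, there is a prime $p$ with
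$$p\ge\max\{M,\ T(D+1)^{1/\kappa}\},\qquad p=O_\varepsilon(TD^{\varepsilon/2}).$$

*Encoding.* Take the set of *roles* $[M]\times\mathbb Z_p$. Each $v\in\mathbb Z_p[z]$ of degree less than $\kappa$ defines a committee $\{(i,v(i)):i\in[M]\}$. Committees defined by different polynomials have fewer than $\kappa$ roles in common.

Put $t=T^\kappa$. Since $p^\kappa\ge Dt+1$, we can select $Dt+1$ such polynomials and assign distinct nonzero points $\gamma_v\in\mathbb F$ to them. The Master Node chooses a uniform polynomial $f\in\mathbb F^n[z]$ of degree at most $t$ with $f(0)=X$. For each selected $v$, it independently encodes $f(\gamma_v)$ by Proposition 6 and gives the $i$-th share to role $(i,v(i))$. Each role is played by $h$ workers with identical shares.

*Security.* A coalition of $T$ workers holds at most $T$ roles. Any $\kappa$ of these roles lie together in at most one committee. So the coalition holds $\kappa$ or more roles in at most $\binom T\kappa\le t$ committees. Conditioned on $f$, its views in different committees are independent, and those in the remaining committees have fixed distributions. Its whole view can therefore be sampled from at most $t$ values $f(\gamma_v)$. These values are jointly uniform for every $X$.

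*Correctness.* If $\psi$ has degree at most $D$, then $\psi(f(z))$ has degree at most $Dt$. Hence $\psi(X)$ is a fixed linear combination of the values $\psi(f(\gamma_v))$. Each of these is a sum of quantities known to single roles. The encoding is thus an $h$-fold splitting, and Proposition 1 applies.

*Costs.* There are $d=hMp=O_\varepsilon(hTD^\varepsilon)$ workers. Each receives at most $Dt+1$ shares from Proposition 6. It suffices that $|\mathbb F|\ge\max\{Dt+2,\,d+\ell\}$. Since $s$, $\eta$ and $\kappa$ depend only on $\varepsilon$, all the bounds hold for a suitable $C$. ∎

**Remark 1.** Every function on $\{0,1\}^n$ with values in $\mathbb F$ is a polynomial of degree at most $n$. So Theorem 2 evaluates any Boolean function securely with $O(Tn^\varepsilon)$ workers and communication polynomial in $n$ and $T$. The construction in [5] uses on the order of $Tn/\log n$ workers.

**Remark 2.** Unlike in LCC, a worker does not simply evaluate $\psi_j$ on its share. With all parameters except $n$ fixed, its work is proportional to the number of monomials in the $\psi_j$, but the constant may be exponential in $D$ or larger. Also, the exponent $c$ in Proposition 5 is doubly exponential in $1/\eta$. Theorem 2 is an asymptotic result about workers and communication.

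## IV. Converse Bounds

We now show that the larger upload in Section III is necessary for algebraic schemes. We consider $K$ workers whose correct responses suffice to decode.

Let $\mathbb F_0$ be a field of characteristic zero. Treat the entries of $X$ and of the finite vector $Z$ as indeterminates. Treat all coefficients of $\psi_1,\ldots,\psi_\ell$ as further indeterminates, and let $\mathbb F$ be the field they generate over $\mathbb F_0$. Put $\mathbb K_0=\mathbb F_0(X,Z)$ and $\mathbb K=\mathbb F(X,Z)$.

An *algebraic scheme* consists of shares $Y_i\in\mathbb K_0^u$ and responses $W_i\in\mathbb F(Y_i)^r$, for $i\in[K]$, with two properties.

- *Security.* If $|\mathcal T|\le T$, the entries of $X$ are algebraically independent over $\mathbb F_0(Y_{\mathcal T})$.
- *Correctness.* Each $\psi_j(X)$ lies in $\mathbb K_0(W_1,\ldots,W_K)$.

Thus encoding, responding and decoding may use rational functions of any degree. The amount of randomness is unrestricted, and the decoder may use $X$ and $Z$. The next proposition connects this model to finite fields.

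**Proposition 7.** *Suppose that the shares, responses and decoder are given by fixed polynomial formulas with rational coefficients. If these formulas define a $T$-secure, correct scheme over $\mathbb F_p$ for infinitely many primes $p$, then they define an algebraic scheme with $\mathbb F_0=\mathbb Q$.*

*Proof.* A nonzero polynomial over $\mathbb Q$ defines a nonzero function over $\mathbb F_p$ for all large $p$. Hence the decoding identities hold formally.

Suppose that algebraic security fails for $\mathcal T$. Then there is an integer polynomial $P$ such that $P(X,Y_{\mathcal T}(X,Z))=0$, while $P(X',Y_{\mathcal T}(X,Z))$ is a nonzero polynomial in $(X',X,Z)$. Over any of the given fields $\mathbb F_p$, security implies that for all values of $X',X,Z$ there is a $Z'$ with $Y_{\mathcal T}(X,Z)=Y_{\mathcal T}(X',Z')$. So the second polynomial vanishes at every point over $\mathbb F_p$. This is impossible for large $p$. ∎

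With integer evaluation points, this covers Scheme 4 of [1], lifting, the derivative method, and Schemes Q and P. It does not cover protocols that work with the binary digits of field elements, such as [10].

Our proofs eliminate the workers' unknown functions by differentiation, following Abel's method for functional equations (see [18]). Two facts make this possible. The first is that every set $\mathcal T$ of at most $T$ workers has derivations $\delta_{\mathcal T,1},\ldots,\delta_{\mathcal T,n}$ of $\mathbb K$ such that
$$\delta_{\mathcal T,a}=0\ \text{ on }\mathbb F(Y_{\mathcal T}),\qquad \delta_{\mathcal T,a}=\partial/\partial X_a\ \text{ on }\mathbb F[X]. \tag{7}$$
Indeed, security allows us to define $\partial/\partial X_a$ on $\mathbb F_0(Y_{\mathcal T})(X)$. In characteristic zero, a derivation extends to any finitely generated field extension, and so to $\mathbb K_0$. We then let it vanish on the coefficients of the $\psi_j$.

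The second fact is that the decoder can be linearized. Let $e_j$ be the $j$-th unit vector of $\mathbb K^\ell$.

**Proposition 8.** *Every algebraic scheme has matrices $G_1,\ldots,G_K\in\mathbb K^{\ell\times r}$ with the following property. For every $j$ and every monomial $\mu$ in $X$ of degree at most $D_j$, there are $v_i\in\mathbb F(Y_i)^r$ such that*
$$\mu\,e_j=\sum_{i=1}^KG_iv_i. \tag{8}$$

*Proof.* Write $(\psi_j(X))_j=\Phi(W_1,\ldots,W_K)$, where $\Phi$ is a rational map over $\mathbb K_0$ whose denominators do not vanish at the responses. Let $G_i$ be its Jacobian matrix in the $i$-th block of variables, evaluated at the responses.

Let $\theta$ be differentiation with respect to the coefficient of $\mu$ in $\psi_j$. It vanishes on $\mathbb K_0$ and maps $\mathbb F(Y_i)$ into itself. The chain rule gives (8) with $v_i=\theta W_i$. ∎

**Example 2.** Let $D=K=2$ and $T=1$, and suppose that $\psi(X)=P_1(Y_1)+P_2(Y_2)$. Apply $\delta_{\{1\},a}\delta_{\{2\},b}$. The terms containing second derivatives of $P_i$ disappear, because one of the two derivations kills $Y_i$. Hence
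$$\frac{\partial^2\psi}{\partial X_a\partial X_b}=\sum_{i=1}^2\sum_{k=1}^u(\partial_kP_i)(Y_i)\;\delta_{\{1\},a}\delta_{\{2\},b}Y_{i,k}.$$
So the Hessians of all quadratic forms lie in the $\mathbb K$-span of $2u$ fixed matrices. It follows that $2u\ge n(n+1)/2$.

### A. Subquadratic Upload

We extend this dimension count to all degrees and to decoding coefficients that depend on $X$ and $Z$.

**Proposition 9.** *Let $q\ge1$, let $\mathcal S$ be a set of at most $qT$ workers of an algebraic scheme, and fix $\gamma_{i,k}\in\mathbb K$ for $i\in\mathcal S$ and $k\in[r]$. If $\sum_{i,k}\gamma_{i,k}\mathbb F(Y_i)$ contains every monomial of degree $q$ in $X$, then*
$$u+rn\ge\frac{n^2}{2^q\,q!\,qT}.$$

*Proof.* Partition $\mathcal S$ into sets $\mathcal T_1,\ldots,\mathcal T_q$ of size at most $T$, some possibly empty. For $B=\{g_1<\cdots<g_s\}\subseteq[q]$ and $w\in\mathbb K$, define the tensor
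$$\delta_Bw=\big(\delta_{\mathcal T_{g_1},a_1}\cdots\delta_{\mathcal T_{g_s},a_s}w\big)_{a_1,\ldots,a_s\in[n]}\in(\mathbb K^n)^{\otimes B}.$$
Let
$$U(B,w)=\delta_Bw\otimes(\mathbb K^n)^{\otimes([q]\setminus B)}.$$
This is a $\mathbb K$-subspace of $(\mathbb K^n)^{\otimes q}$ of dimension at most $n^{q-|B|}$.

Take $v=P(Y_i)\in\mathbb F(Y_i)$, where $P$ is a rational function defined at $Y_i$. The product rule gives
$$\delta_{[q]}(\gamma_{i,k}v)\in\gamma_{i,k}\,\delta_{[q]}v+\sum_{B\ne\emptyset}U(B,\gamma_{i,k}).$$
By the chain rule, $\delta_{[q]}v$ is a $\mathbb K$-linear combination of tensors $\bigotimes_{B\in\pi}\delta_BY_{i,k_B}$, where $\pi$ is a partition of $[q]$ and $k_B\in[u]$. Neither rule requires the derivations to commute, since their order is kept within each block.

If $\pi$ consists of singletons, the tensor is zero, because $i\in\mathcal T_g$ for some $g$ and $\delta_{\{g\}}Y_i=0$. Otherwise, it lies in some $U(B,Y_{i,k_B})$ with $|B|\ge2$.

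Therefore $\delta_{[q]}$ maps $\sum_{i,k}\gamma_{i,k}\mathbb F(Y_i)$ into a fixed $\mathbb K$-subspace of dimension at most
$$qT\,2^q\,(rn^{q-1}+un^{q-2}).$$
By (7), the monomials of degree $q$ are mapped to nonzero tensors with disjoint supports. There are at least $n^q/q!$ of them, and the bound follows. ∎

**Theorem 3.** *Suppose that an algebraic scheme satisfies*
$$u+rn<\frac{n^2}{2^D\,D!\,DT}. \tag{9}$$
*Then $K>DT$, and*
$$r\ge\sum_{j=1}^\ell\frac1{K-D_jT}. \tag{10}$$
*If $r=1$, then $K\ge DT+\ell$.*

*Proof.* Let $V_i\subseteq\mathbb K^\ell$ be the column space of $G_i$. We claim that
$$e_j\in\sum_{i\notin\mathcal S}V_i\qquad\text{whenever }|\mathcal S|\le D_jT. \tag{11}$$
Otherwise, there is a row vector $\omega$ with $\omega e_j=1$ and $\omega G_i=0$ for all $i\notin\mathcal S$. Multiplying (8) by $\omega$ gives the hypothesis of Proposition 9 with $q=D_j$. This contradicts (9).

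*Threshold.* If $K\le DT$, then (11) with $\mathcal S=[K]$ gives $e_1=0$. Hence $K>DT$.

*One-symbol responses.* Let $r=1$. By (11), the columns $G_i$ span $\mathbb K^\ell$, so some $\ell$ of them form a basis. Remove a basis vector on which $e_1$ has a nonzero coefficient. The span of the other $\ell-1$ does not contain $e_1$. By (11), $K-(\ell-1)>DT$.

*General responses.* We use the averaging argument for priority encoding and multilevel diversity coding [19], [20]. Put $k_j=K-D_jT$, so that $1\le k_1\le\cdots\le k_\ell$. For $j\in[\ell+1]$, let $k\,\phi_j(k)$ be the average, over all $k$-subsets $I\subseteq[K]$, of the dimension of the image of $\sum_{i\in I}V_i$ in $\mathbb K^\ell/\langle e_1,\ldots,e_{j-1}\rangle$.

By submodularity of dimension, this average is concave in $k$. It vanishes at $k=0$, so $\phi_j(k)$ is nonincreasing. By (11), every sum of $k_j$ of the spaces $V_i$ contains $e_j$. Thus
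$$\phi_j(k_j)=\frac1{k_j}+\phi_{j+1}(k_j).$$
For $j<\ell$, the last term is at least $\phi_{j+1}(k_{j+1})$. Since $r\ge\phi_1(k_1)$ and $\phi_{\ell+1}=0$, we obtain (10). ∎

**Remark 3.** Scheme 4 of [1] attains $K=DT+\ell$ with linear upload. It also attains (10) when, for each degree $q$ that occurs, the number of functions of that degree is a multiple of $K-qT$. To see this, apply it to batches of that size. Neither order of magnitude in (9) can be improved for $D\ge2$. Fewer than $DT+1$ workers suffice with $u=O(n^2)$ and $r=1$ by lifting, and with $u=n$ and $r=n+1$ by [6].

### B. Polynomial Upload

For larger upload, one derivation per group of workers is not enough. We instead eliminate the groups one at a time, in the manner of Ore's construction of common multiples of differential operators [21].

**Theorem 4.** *Let $c\ge1$ be an integer and let $n>2^DD!\,T$. Every algebraic scheme with $u,r\le n^c$ satisfies*
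$$D<2(c+1)^{\lceil K/T\rceil}.$$

*Proof.* Partition the workers into $\kappa=\lceil K/T\rceil$ groups $\mathcal T_1,\ldots,\mathcal T_\kappa$ of size at most $T$. Let $(\gamma_{i,k})_k$ be the first row of $G_i$, and put
$$\mathcal W_g=\sum_{i\in\mathcal T_g}\sum_{k=1}^r\gamma_{i,k}\mathbb F(Y_i).$$
By (8), $\sum_g\mathcal W_g$ contains every monomial of degree at most $D$.

Define $o_0=0$ and $o_g=(c+1)(o_{g-1}+1)$. Then $o_\kappa=\sum_{g=1}^\kappa(c+1)^g<2(c+1)^\kappa$. We assume that $o_\kappa\le D$ and derive a contradiction.

An *operator of order at most $o$* is a $\mathbb K$-linear combination of compositions of at most $o$ derivations from (7). On $\mathbb F[X]$, it acts as $\sum_{|\beta|\le o}\lambda_\beta\,\partial_X^\beta$ with $\lambda_\beta\in\mathbb K$. Its *symbol* is $\sum_{|\beta|=o}\lambda_\beta\xi^\beta\in\mathbb K[\xi_1,\ldots,\xi_n]$. By the product rule, composition adds the order bounds and multiplies the symbols.

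We construct an operator $L_g$ of order at most $o_g$ that has nonzero symbol and vanishes on $\mathcal W_1+\cdots+\mathcal W_g$. Let $L_0$ be the identity. Given $L_{g-1}$, the product and chain rules give
$$L_{g-1}\big(\gamma_{i,k}P(Y_i)\big)=\sum_{|\beta|\le o_{g-1}}\zeta_{i,k,\beta}\,(\partial^\beta P)(Y_i) \tag{12}$$
for $i\in\mathcal T_g$, where the elements $\zeta_{i,k,\beta}\in\mathbb K$ do not depend on $P$.

Put $s=o_g-o_{g-1}=c(o_{g-1}+1)+1$. The number of these elements is at most
$$Tr(u+1)^{o_{g-1}}\le2^DTn^{s-1}<\frac{n^s}{D!}\le\binom{n+s-1}{s}.$$
The right side counts the tuples $a_1\le\cdots\le a_s$ in $[n]$. Hence there are $\omega_a\in\mathbb K$, not all zero, such that
$$L'=\sum_{a_1\le\cdots\le a_s}\omega_a\,\delta_{\mathcal T_g,a_1}\cdots\delta_{\mathcal T_g,a_s}$$
vanishes on every $\zeta_{i,k,\beta}$. Its symbol $\sum_a\omega_a\xi_{a_1}\cdots\xi_{a_s}$ is nonzero.

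The derivations in $L'$ kill each $(\partial^\beta P)(Y_i)$ in (12). So $L_g=L'L_{g-1}$ vanishes on $\mathcal W_g$. It still vanishes on the earlier spaces, and its symbol is nonzero.

Finally, write $L_\kappa=\sum_\beta\lambda_\beta\partial_X^\beta$ on $\mathbb F[X]$, and choose $\beta$ of least total degree with $\lambda_\beta\ne0$. Then $L_\kappa X^\beta=\beta!\,\lambda_\beta\ne0$. But $|\beta|\le D$, so $X^\beta\in\sum_g\mathcal W_g$, where $L_\kappa$ vanishes. This is the required contradiction. ∎

## V. Numerical Results

Table I compares the numbers of workers for $T=1$ and one-symbol responses. The case $h=1$ is a single function with no faulty workers. The case $h=6$ covers, for instance, three functions with one straggler and one adversary. For Scheme Q, we minimize (4) over $m$.

**Table I.** Number of workers for $T=1$.

| $h$ | $D$ | Scheme 4 of [1], $u=O(n)$ | Quadratic lifting, $u=O(n^2)$ | Scheme Q, $u\le d^2n^2$ | $m$ |
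|---|---|---|---|---|---|
| 1 | 10 | 11 | 6 | 6 | 4 |
| 1 | 100 | 101 | 51 | 20 | 8 |
| 1 | 1000 | 1001 | 501 | 63 | 32 |
| 1 | 10000 | 10001 | 5001 | 206 | 128 |
| 6 | 10 | 16 | 11 | 16 | 1 |
| 6 | 100 | 106 | 56 | 49 | 4 |
| 6 | 1000 | 1006 | 506 | 158 | 16 |
| 6 | 10000 | 10006 | 5006 | 504 | 32 |

Lifting has a smaller constant in its upload, and it is preferable when $D/h$ is small. As $D/h$ grows, the saving from lifting approaches a factor of two, while the saving from Scheme Q grows like $\sqrt{D/h}$.

## VI. Conclusion

The number of workers in secure one-round polynomial evaluation need not grow linearly with the degree. For fixed $h$, quadratic upload reduces it to $O(TD^{2/3})$, or to $O(\sqrt D)$ for $T=1$, and polynomial upload reduces it to $O(TD^\varepsilon)$. Among algebraic schemes in characteristic zero with large $n$, the threshold of Kim, Kruglik and Kiah is optimal for subquadratic upload and one-symbol responses. In the same model, any fixed polynomial order of communication requires $\Omega(T\log D)$ workers.

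We have not closed the gap between $\log D$ and $D^\varepsilon$. It also remains open whether the converse for subquadratic upload holds for arbitrary schemes over a fixed finite field, and whether similar savings are possible with workers that run in time polynomial in the circuit size of the functions.

## References

[1] W. Kim, S. Kruglik, and H. M. Kiah, "Verifiable coded computation of multiple functions," arXiv:2212.07091.

[2] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," *AISTATS*, 2019.

[3] O. Barkol, Y. Ishai, and E. Weinreb, "On $d$-multiplicative secret sharing," *J. Cryptology*, 2010.

[4] I. Fosli, Y. Ishai, V. I. Kolobov, and M. Wootters, "On the download rate of homomorphic secret sharing," *ITCS*, 2022, arXiv:2111.10126.

[5] D. Beaver, J. Feigenbaum, J. Kilian, and P. Rogaway, "Locally random reductions: Improvements and applications," *J. Cryptology*, 1997.

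[6] D. Woodruff and S. Yekhanin, "A geometric approach to information-theoretic private information retrieval," *SIAM J. Comput.*, 2007.

[7] K. Efremenko, "3-query locally decodable codes of subexponential length," *SIAM J. Comput.*, 2012.

[8] Z. Dvir and S. Gopi, "2-server PIR with subpolynomial communication," *J. ACM*, 2016.

[9] A. Gupte and S. Ragavan, "Exponentially fewer-server PIR from sparser $S$-decoding polynomials," arXiv:2607.22033.

[10] M. Ball, V. Podolskii, and M. Prior, "Quasipolynomial-size private simultaneous messages, improved PIR and LDC," arXiv:2612.15483.

[11] R. Cramer, I. Damgård, and Y. Ishai, "Share conversion, pseudorandom secret-sharing and applications to secure computation," *TCC*, 2005.

[12] M. Ito, A. Saito, and T. Nishizeki, "Secret sharing scheme realizing general access structure," *IEEE Globecom*, 1987.

[13] D. Beaver, "Efficient multiparty protocols using circuit randomization," *CRYPTO*, 1991.

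[14] O. Barkol, Y. Ishai, and E. Weinreb, "On locally decodable codes, self-correctable codes, and $t$-private PIR," *Algorithmica*, 2010.

[15] A. Shamir, "How to share a secret," *Commun. ACM*, 1979.

[16] G. Bracha, "An $O(\log n)$ expected rounds randomized Byzantine generals protocol," *J. ACM*, 1987.

[17] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, 1994.

[18] J. V. Pereira and L. Pirio, *An Invitation to Web Geometry*. Springer, 2015.

[19] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, 1996.

[20] R. W. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, 1999.

[21] O. Ore, "Theory of non-commutative polynomials," *Ann. of Math.*, 1933.
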